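# "How Many Mistakes?" — A Second-Moment Proof of Perfect Network Formation on a Ring

Claude

*Autonomous unpublished manuscript*

***Abstract*—Wong and Marbach showed that comparing lists of friends lets a user recover, up to a vanishing fraction of errors, the set of users within a prescribed distance $\Delta$. In their model $2n+1$ users lie on a ring and form independent links whose probabilities decay exponentially on a scale $\lambda\to\infty$. Their analysis rests on Chernoff bounds. We give a short proof of their theorem from a geometric series and the inequalities of Chebyshev and Markov. The proof also removes the logarithms from their lower bounds on $\lambda$ and $\Delta$. When the users' socialness constants are bounded away from zero, it suffices that $\lambda\le 2n/\log n$, $\Delta=\omega(\lambda^{3/4})$ and $\Delta=O(\lambda)$.**

## I. Introduction

This paper concerns a two-step mechanism for finding like-minded peers in a network. Each user first collects a noisy list of acquaintances. Two users then connect if their lists have enough names in common. Wong and Marbach [1] showed that, in a ring model and for a range of parameters, the mechanism achieves *perfect network formation*: the missed and the spurious connections of a given user are both negligible compared with the number of connections the user should have.

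The usual way to prove such a result is to make each wrong decision so unlikely that a union bound over all users succeeds. This calls for exponential tail bounds and costs a factor of $\log n$. Perfect network formation, however, only asks that mistakes be few, so it is enough to bound their expected number. We observe that the variances of all the overlaps involving a given user have a small *sum*, bounded in terms of the list size alone, however many users there are. Chebyshev's inequality can therefore be summed over the entire ring.

This observation yields (a) a complete elementary proof of the theorem of [1], with the same thresholds, and (b) at no extra cost, a wider range of parameters and a bound on the expected number of mistakes. Both need the users' socialness constants not to be too small. Section III shows that some such condition is unavoidable.

## II. Related Work

Counting common neighbors is a standard heuristic for link prediction [2]. It has been analyzed in latent space models [3] by Sarkar, Chakrabarti and Moore [4]. Cai, Liang and Rakhlin [5] study a related thresholding procedure for recovering ring neighborhoods in small-world graphs.

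The model, the performance criterion and Theorem 1 below are due to Wong and Marbach [1]. Their conference paper reports an analysis by Chernoff bounds but does not print it, and we know of no other published proof. Our comparison with it is therefore a comparison of methods.

The closest written analysis we know is that of Chen, Kannan and Khanna [6], who recover the order of random points on a segment under exponentially decaying link probabilities. They compute the expected overlap, whose main term has the shape $(1+t)e^{-t}$, bound its slope, and apply Chernoff bounds to every pair of points [6, Lemmas 3.9 and 3.11]. The same shape appears in the threshold of [1], and our estimates of the mean and slope are ring versions of these calculations. Bounding the expected number of misclassified nodes is also a familiar device, used for almost exact recovery in community detection (see [7] for a survey). Our contribution is the summed variance bound that makes second moments sufficient here.

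## III. Model and Problem Statement

We use the model of [1]. Parameters may depend on $n$, limits are taken as $n\to\infty$, and logarithms are natural.

**User Distance Function:** There are $2n+1$ users on a cycle, and $d(u,v)\in\{0,\dots,n\}$ is the length of the shorter path between $u$ and $v$.

**Neighborhood Discovery:** Let $\lambda=\lambda(n)\to\infty$ and $\alpha=e^{-2/\lambda}$. Each user $v$ has a socialness constant $C_v\in(0,1]$ and draws a set $S_v$ of other users. The events $\{w\in S_v\}$, $w\ne v$, are independent, with

$$\Pr(w\in S_v)=C_v\,\alpha^{d(v,w)}. \tag{1}$$

For every user $v$ we have

$$\sum_{w\ne v}\alpha^{d(v,w)}\le 2\sum_{j\ge1}\alpha^j=\frac{2}{e^{2/\lambda}-1}\le\lambda. \tag{2}$$

**Neighborhood Refinement:** Given $k=k(n)>0$, user $u$ applies the thresholds $k_{uv}=C_uC_vk$ and obtains the final neighborhood

$$N_u=\{v:\#(S_u\cap S_v)\ge k_{uv}\}.$$

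**Socialness Constants:** In [1] the $C_v$ are called constants. In stating Theorem 1 we take this to mean that they have a positive lower bound independent of $v$ and $n$. Theorem 2 also allows them to tend to zero at a controlled rate.

With no lower bound at all, the conclusion would be false. To see this, label the users $-n,\dots,n$ and let $C_v=2^{-|v|}$. A user $v$ can belong to $N_u$ only if $S_v\neq\emptyset$, which by (2) has probability at most $\min(1,\lambda2^{-|v|})$. Hence $\mathbb E[\#N_u]=O(\log\lambda)$, whereas the target sets below have more than $\lambda^{3/4}$ members.

## IV. Main Results

Fix a user $u$ and a resolution $\Delta=\Delta(n)$. The target set is $B=\{v:d(u,v)\le\Delta\}$. The accuracy ratio and the false positive ratio are

$$\rho_u=\frac{\#(N_u\cap B)}{\#B},\qquad \tau_u=\frac{\#(N_u\setminus B)}{\#B}.$$

**Definition 1** ([1])**.** *The thresholds $k_{uv}$ achieve* perfect network formation with resolution $\Delta$ for user $u$ *if $\rho_u\to1$ and $\tau_u\to0$ in probability.*

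**Theorem 1** (Wong and Marbach [1])**.** *Fix a user $u$, and let the constants $C_v$ be bounded away from zero. Suppose that*

$$\lambda=\omega(\log n),\quad \lambda=o(n/\log n),\quad \Delta=\omega(\lambda^{3/4}\log^{1/4}n),\quad \Delta=O(\lambda).$$

*Then the thresholds $k_{uv}=C_uC_vk$ with*

$$k=\Big(\frac\lambda2+\Delta-2\Big)e^{-2\Delta/\lambda}+O(1/\lambda) \tag{3}$$

*achieve perfect network formation with resolution $\Delta$ for $u$.*

We prove a stronger statement. Call $v$ a *mistake* if it lies in exactly one of $N_u$ and $B$, and let $M$ be the number of mistakes. Put

$$f(x)=\Big(\frac\lambda2+x\Big)e^{-2x/\lambda},\qquad \gamma=\min_v C_uC_v,\qquad W=\frac{\lambda^{3/2}}{\Delta\sqrt\gamma}.$$

**Theorem 2.** *Fix a user $u$. Suppose that $\lambda\to\infty$, that $\lambda\le 2n/\log n$ for large $n$, and that*

$$\Delta=\omega(\lambda^{3/4}\gamma^{-1/4}),\qquad \Delta=O(\lambda),\qquad k=f(\Delta)+O(1).$$

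*Then $\mathbb E[M]=O(W)=o(\Delta)$, and the thresholds $k_{uv}=C_uC_vk$ achieve perfect network formation with resolution $\Delta$ for $u$.*

Theorem 1 is a special case, since (3) gives $k=f(\Delta)+O(1)$ and $\gamma$ is bounded away from zero. In fact $\gamma=\Omega(1/\log n)$ is enough for this deduction.

For an example, let $\lambda=n^{1/3}$ and let $\gamma$ be constant. With $\Delta=\lambda$, the target set has about $2n^{1/3}$ members and the expected number of mistakes is $O(n^{1/6})$. Theorem 2 also covers $\Delta=n^{1/4}\log\log n$, which is outside the range of Theorem 1.

The quantity $W$ has a simple meaning. Near distance $\Delta$, the normalized overlap fluctuates on a scale of at most $\sqrt{\lambda/\gamma}$, while its mean changes by order $\Delta/\lambda$ per hop. The ratio of these two quantities is $W$, the width of the band in which noise may overturn the decision.

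### A. Comparison with the Chernoff Bound Approach

Both approaches need the mean overlap and its slope. For a user at distance $(1\pm\varepsilon)\Delta$ and constant $\gamma$, a Chernoff bound then gives an error probability $\exp(-\Omega(\varepsilon^2\Delta^4/\lambda^3))$. A union bound over the ring, for every fixed $\varepsilon$, leads to the condition $\Delta^4/\lambda^3=\omega(\log n)$ of Theorem 1.

The proof below replaces the upper and lower exponential tail bounds by one application of Chebyshev's inequality, which treats missed and spurious connections together. It uses only 4-wise independence of the links. In exchange it gives weaker bounds on the failure probability. Like Theorem 1, it concerns a fixed user and not all users simultaneously.

## V. Proof of Theorem 2

Throughout, $n$ is large and all estimates are uniform in $v$. The hypotheses on $\Delta$ give $W=o(\Delta)$, $1\le W\le\lambda$ and $\Delta\le n$. For $v\ne u$ let

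$$Y_v=\frac{\#(S_u\cap S_v)}{C_uC_v},\qquad m_v=\mathbb E[Y_v]=\sum_{w\ne u,v}\alpha^{d(u,w)}\alpha^{d(w,v)},$$

so that $v\in N_u$ exactly when $Y_v\ge k$.

### A. Two Moments of the Overlap

The overlap is a sum of independent indicators, so its variance is at most its mean. Together with (2), this gives

$$\operatorname{Var}(Y_v)\le \frac{m_v}{\gamma},\qquad m_v\le\lambda,\qquad \sum_{v\ne u}m_v\le\lambda^2. \tag{4}$$

For the last bound, apply (2) first to the sum over $v$ and then to the sum over $w$.

To compute $m_v$, place $u$ at $0$ and $v$ at $d=d(u,v)$. The exponent $d(u,w)+d(w,v)$ equals

- $d$ for the $d-1$ users between $u$ and $v$;
- $d+2j$ for the two users $-j$ and $d+j$, where $1\le j\le n-d$;
- $2n+1-d$ for the remaining $d$ users.

Summing the geometric series, with $\beta=2/(e^{4/\lambda}-1)=\lambda/2+O(1)$, we obtain

$$m_v=(d-1+\beta)\alpha^d-\beta\alpha^{2n-d}+d\,\alpha^{2n+1-d}=f(d)+O(1). \tag{5}$$

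Here we used $\beta,d\le n$ and $\alpha^n\le1/n$, which follow from $\lambda\le 2n/\log n$.

### B. Distance from the Threshold

We have $f'(x)=-(2x/\lambda)e^{-2x/\lambda}$. Since $\Delta=O(\lambda)$, there is a constant $c>0$ with $e^{-2x/\lambda}\ge c$ on $[0,\Delta+\lambda]$. On that interval, integration gives $|f(x)-f(\Delta)|\ge c|x^2-\Delta^2|/\lambda\ge c\Delta|x-\Delta|/\lambda$. As $f$ is decreasing, it follows that

$$|f(x)-f(\Delta)|\ge \frac{c\Delta}{\lambda}\min(|x-\Delta|,\lambda)\qquad\text{for all }x\ge0. \tag{6}$$

Let $r_v=|d(u,v)-\Delta|$, and consider a user $v\ne u$ with $r_v>W$. At $x=d(u,v)$, the right side of (6) is at least $c\Delta W/\lambda\ge c\sqrt\lambda\to\infty$. It therefore dominates the $O(1)$ errors in (5) and in $k=f(\Delta)+O(1)$. Hence $m_v>k$ if $v\in B$, while $m_v<k$ if $v\notin B$, and in both cases

$$|m_v-k|\ge\frac{c\Delta}{2\lambda}\min(r_v,\lambda). \tag{7}$$

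### C. Counting the Mistakes

Such a user $v$ can be a mistake only if $|Y_v-m_v|\ge|m_v-k|$. By Chebyshev's inequality, (4) and (7),

$$\Pr(v\text{ is a mistake})\le\frac{4\lambda^2m_v}{c^2\gamma\Delta^2}\Big(\frac1{r_v^2}+\frac1{\lambda^2}\Big)\le\frac{4W^2}{c^2}\Big(\frac1{r_v^2}+\frac{m_v}{\lambda^3}\Big). \tag{8}$$

At most two users lie at each distance from $u$. So at most $4W+2$ users have $r_v\le W$, and

$$\sum_{v:\,r_v>W}\frac1{r_v^2}\le4\sum_{j\ge0}\frac1{(W+j)^2}\le\frac8W.$$

Count $u$ and all users with $r_v\le W$ as mistakes, and sum (8) over the others. Using $\sum_v m_v\le\lambda^2$ and $1\le W\le\lambda$, we get

$$\mathbb E[M]\le4W+3+\frac{4W^2}{c^2}\Big(\frac8W+\frac1\lambda\Big)=O(W).$$

Finally, $1-\rho_u$ and $\tau_u$ are nonnegative with sum $M/\#B$, and $\#B=2\lfloor\Delta\rfloor+1\ge\Delta$. For every $\xi>0$, Markov's inequality gives

$$\Pr\big(1-\rho_u\ge\xi\ \text{ or }\ \tau_u\ge\xi\big)\le\frac{\mathbb E[M]}{\xi\Delta}=O\Big(\frac{W}{\xi\Delta}\Big)\to0.$$

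This proves Theorem 2, and with it Theorem 1. ∎

## References

[1] F. M. F. Wong and P. Marbach, "'Who are your friends?' — A simple mechanism that achieves perfect network formation," in *Proc. of IEEE INFOCOM (Mini-Conference)*, 2011.

[2] D. Liben-Nowell and J. Kleinberg, "The link-prediction problem for social networks," *Journal of the American Society for Information Science and Technology*, vol. 58, no. 7, pp. 1019–1031, 2007.

[3] P. D. Hoff, A. E. Raftery and M. S. Handcock, "Latent space approaches to social network analysis," *Journal of the American Statistical Association*, vol. 97, no. 460, pp. 1090–1098, 2002.

[4] P. Sarkar, D. Chakrabarti and A. W. Moore, "Theoretical justification of popular link prediction heuristics," in *Proc. of COLT*, 2010.

[5] T. T. Cai, T. Liang and A. Rakhlin, "On detection and structural reconstruction of small-world random networks," arXiv:1604.06474, 2016.

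[6] Y. Chen, S. Kannan and S. Khanna, "Near-perfect recovery in the one-dimensional latent space model," arXiv:2006.04351, 2020.

[7] E. Abbe, "Community detection and stochastic block models: recent developments," *Journal of Machine Learning Research*, vol. 18, no. 177, pp. 1–86, 2018.
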